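\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{At Which Radii Does Robust Online Learning Need Clean Inputs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust online learner predicts on a perturbed input and is afterwards shown the clean one. We ask at which attack radii this feedback decides learnability, when the perturbations are balls of a norm on $\R^d$. The answer depends on the shape of the unit ball. If it is a polytope, then every hypothesis class needs the clean inputs at no more than one radius. For every other norm, some class needs them at all radii. We also compare the mistake bound without clean inputs at radius $R$ to the adversarial Littlestone dimension at a radius $r\le R$. The worst ratio is the logarithm of a new covering number, up to a lower-order term. For $R=2r$ it is $d+O(\log d)$ for $\ell_\infty$, $\Theta(d)$ for $\ell_1$, and infinite for all other $\ell_p$ norms in dimension $d\geq2$. Finally, if a Euclidean attacker leaves a fraction $\gamma$ of its budget unused, the ratio drops to $\Theta(d+\log\log(1/\gamma))$.
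\end{abstract}

\section{Introduction}
This paper is about the feedback that a robust online learner needs. In the model of Ashkezari \cite{Ash26}, the learner classifies a perturbed point and then receives its label, together with the clean point from which it was made. The optimal mistake bound is the adversarial Littlestone dimension of the class. The clean point is a strong form of feedback, since it is one thing to label an attack and another to undo it. Ashkezari asks whether one can learn without it.

A simple example shows that this is not always possible. Let the class consist of the indicators of unit balls, and let the attack radius be $1$. One positive clean input reveals the center of the target, while the perturbed inputs allow an endless binary search (Example~\ref{ex:balls}). However, the example relies on a coincidence: the attack radius equals the radius of the target. As attack radii are chosen somewhat arbitrarily, we would like to know whether clean inputs matter only in such coincidences. We therefore let the radius vary and ask:
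\begin{itemize}
\item For a fixed class, at how many radii can learning be possible with clean inputs and impossible without them?
\item If a class can be learned with clean inputs at radius $r$, how many mistakes does it take to learn it without them at a larger radius $R$?
\end{itemize}

\subsection*{Related work}
The closest work is \cite{Ash26}, which extends the theory of Littlestone \cite{Lit88} to perturbed inputs. All learners in that paper receive the clean inputs. Its dimension is built from pairs of points whose perturbation sets intersect. Such pairs also underlie the characterization of robust PAC learning in \cite{MHS22}, and they are the reason that our covering number involves two measures.

Montasser, Hanneke and Srebro \cite{MHS21} learn from observed attacks, with bounds in terms of the ordinary Littlestone dimension. That dimension also bounds the number of mistakes without clean inputs, so it is infinite whenever clean inputs are needed. We use the Littlestone dimension of partial concept classes \cite{AHHM21} in its place. The effect of observing unmanipulated features has also been studied in strategic classification \cite{SBM23}.

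The comparison of two radii follows the tolerant PAC model of Ashtiani, Pathak and Urner \cite{APU23}. Montasser, Shetty and Zhivotovskiy \cite{MSZ25} prove online regret bounds against robust benchmarks. These works bound performance by the VC dimension and covering parameters of the space. Our bounds are relative to the adversarial Littlestone dimension, and they require neither finite VC dimension nor a bounded domain. We know of no earlier work that relates the need for clean inputs to the geometry of the norm.

\subsection*{Contributions}
Our results are as follows.
\begin{itemize}
\item We introduce the pair covering number $N$ of a norm at two radii. Hiding the clean inputs costs a worst-case factor between $\log N$ and $\log N+\log\log(2N)+4$ (Theorem~\ref{thm:price}).
\item We prove a dichotomy. If the unit ball is a polytope, no class needs clean inputs at two different radii. Otherwise, a single class needs them at every radius (Corollary~\ref{cor:main}). The same holds for sublinear regret in the agnostic setting.
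\item We determine the order of the factor for $\ell_\infty$ and $\ell_1$, for all dimensions and all $r<R$ (Theorem~\ref{thm:lp}).
\item For Euclidean attacks with tolerance $\gamma$ and $R=2r$, we show that the factor is $\Theta(d+\log\log(1/\gamma))$ (Theorem~\ref{thm:euclid}).
\end{itemize}

\section{Setup and Problem Formulation}
Fix a norm $\|\cdot\|$ on $\R^d$ with closed unit ball $K$, and write $B(x,r)=x+rK$. A class $\cH$ is a nonempty set of functions from $\R^d$ to $\{0,1\}$. We write $\log$ for the logarithm to base $2$. We will often use the equivalences
\begin{equation}\label{eq:balls}
B(c,r)\subseteq B(x,R)\iff\|c-x\|\le R-r,
\qquad
B(c,r)\cap B(x,R)\ne\emptyset\iff\|c-x\|\le R+r.
\end{equation}

\begin{definition}[Revealed and Hidden Games]
Fix a radius $r>0$. Round $t$ has three steps.
\begin{enumerate}[label=(\alph*)]
\item The adversary shows a point $Z_t$, and the learner predicts its label.
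\item The adversary chooses a label $Y_t$ and a clean input $X_t$ with $\|X_t-Z_t\|\le r$.
\item The learner is shown $(X_t,Y_t)$ in the \emph{revealed game}, and only $Y_t$ in the \emph{hidden game}.
\end{enumerate}
A play is \emph{realizable} if for every $T$ some $h\in\cH$ satisfies $h\equiv Y_t$ on $B(X_t,r)$ for all $t\le T$. In the hidden game with \emph{tolerance} $\gamma\in[0,1)$, we require $\|X_t-Z_t\|\le(1-\gamma)r$ and keep the same notion of realizability.
\end{definition}

Learners are deterministic except in Section~\ref{sec:agnostic}. Positive tolerance is needed only in Section~\ref{sec:euclid}, and we omit $\gamma$ from the notation when it is zero.

An \emph{adversarial tree} at radius $r$ is a complete binary tree in which each internal node $u$ carries two intersecting balls $B(x_u^0,r)$ and $B(x_u^1,r)$. A class shatters the tree if every root-to-leaf path has a hypothesis that equals $y$ on $B(x_u^y,r)$ whenever the path leaves $u$ by edge $y$. The adversarial Littlestone dimension $L_r(\cH)$ is the supremum of the depths of shattered trees. It equals the optimal mistake bound for realizable plays of the revealed game \cite{Ash26}. In particular, any learner for that game gives an upper bound on $L_r(\cH)$.

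Let $M_{r,\gamma}(\cH)$ be the optimal mistake bound for realizable plays of the hidden game. For $h\in\cH$, define a partial function by
\[
h^{r,\gamma}(z)=y\quad\text{if } h\equiv y \text{ on } B(x,r) \text{ for some $x$ with }\|x-z\|\le(1-\gamma)r.
\]
This is unambiguous, since $y$ must be $h(z)$. A finite sequence of pairs $(Z_t,Y_t)$ occurs in a realizable play exactly when it agrees with one of these partial functions. Hence $M_{r,\gamma}(\cH)$ is the Littlestone dimension of $\{h^{r,\gamma}:h\in\cH\}$ (Theorem~\ref{thm:partial} in the appendix).

Increasing the radius strengthens the realizability assumption, and this makes both games easier.

\begin{lemma}\label{lem:mono}
If $r\le R$, then $L_R(\cH)\le L_r(\cH)\le M_r(\cH)$ and $M_{R,\gamma}(\cH)\le M_R(\cH)\le M_r(\cH)$. If $L_r(\cH)=0$, then $M_r(\cH)=0$.
\end{lemma}
\begin{proof}
For $z\in B(x,R)$, the point $x'=z+(r/R)(x-z)$ satisfies
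\begin{equation}\label{eq:shrink}
z\in B(x',r)\subseteq B(x,R).
\end{equation}
Thus $h^r$ extends $h^R$, which extends $h^{R,\gamma}$. In a shattered adversarial tree, choose a common point of the two balls at each node. Shrinking the balls toward these points proves $L_R\le L_r$, and keeping only the points proves $L_r\le M_r$. Finally, a point on which two of the functions $h^r$ take opposite values gives a shattered adversarial tree of depth one.
\end{proof}

\begin{definition}[Essential Radii and the Price of Hiding]
The set of \emph{essential radii} of $\cH$ is
\[
E(\cH)=\{r>0: L_r(\cH)<\infty \text{ and } M_r(\cH)=\infty\}.
\]
For $0<r\le R$, the \emph{price of hiding} is
\[
\Pi_\gamma(r,R)=\sup\left\{\frac{M_{R,\gamma}(\cH)}{L_r(\cH)}: 1\le L_r(\cH)<\infty\right\}.
\]
\end{definition}

By Lemma~\ref{lem:mono}, $E(\cH)$ is an interval, possibly empty. To show that it is nonempty we use thresholds. Partial functions $f_1,\dots,f_n$ are \emph{thresholds} on $z_1,\dots,z_{n-1}$ if $f_i(z_j)=0$ for $i\le j$ and $f_i(z_j)=1$ for $i>j$. By binary search, their Littlestone dimension is at least $\lfloor\log n\rfloor$.

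\begin{example}\label{ex:balls}
For any norm, let $\cH$ consist of the indicators of all balls of radius $1$. In the revealed game at radius $1$, predict $0$ until the first mistake. By \eqref{eq:balls}, the clean input of that round is the center of the target, so $L_1(\cH)\le1$.

Now fix a unit vector $a$ and an integer $n$. Let $h_i$ be the indicator of $B((i/n)a,1)$ and let $z_j=(1+(j+1)/n)a$. If $j<i\le n$, this ball contains $z_j$. If $i\le j$, it is disjoint from $B(z_j+a,1)$. So $h_1^1,\dots,h_n^1$ are thresholds for every $n$, and $1\in E(\cH)$.
\end{example}

\section{The price of hiding the clean inputs}
In this section we reduce the price to a geometric quantity that does not involve hypothesis classes.

\subsection{The pair covering number}
Suppose the perturbed input is the origin. Each hypothesis that can explain label $y$ does so with a ball of radius $R$, and the centers of these balls have some distribution $\mu_y$. A node of an adversarial tree is more demanding: it needs one ball of radius $r$ for each label, shared by all hypotheses on that side. The two small balls must intersect, but they need not contain the origin. The next definition measures how many hypotheses we can keep.

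\begin{definition}[Pair Covering Number]\label{def:N}
$N_\gamma(r,R)$ is the infimum of the numbers $N\ge1$ with the following property. For all finitely supported probability measures $\mu_0,\mu_1$ on $B(0,(1-\gamma)R)$, there are $c_0,c_1\in\R^d$ such that
\[
\|c_0-c_1\|\le2r\qquad\text{and}\qquad \mu_y\big(B(c_y,R-r)\big)\ge 1/N\quad\text{for }y=0,1.
\]
It is $\infty$ if no number has this property.
\end{definition}

A finite infimum is attained, because a finitely supported measure takes finitely many values. By scaling, $N_\gamma(r,R)$ depends on the radii only through $r/R$.

\subsection{From covers to mistake bounds}
The upper bound is a weighted form of the Sauer-type counting argument for Littlestone trees (compare \cite{BPS09}). Let $\Phi(k,\ell)=\sum_{i=0}^{\ell}\binom ki N^i$.

\begin{lemma}\label{lem:count}
Suppose $N=N_\gamma(r,R)$ and $L=L_r(\cH)$ are finite. Every nonnegative integer $D\le M_{R,\gamma}(\cH)$ satisfies $2^D\le\Phi(D,L)$.
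\end{lemma}
\begin{proof}
Take a tree of depth $D$, with points $z_u$ at its internal nodes, that is shattered by the functions $h^{R,\gamma}$. For each leaf $w$ fix a witness $h_w\in\cH$. If the path to $w$ leaves $u$ by edge $y$, also fix a point $x_{w,u}$ such that $\|x_{w,u}-z_u\|\le(1-\gamma)R$ and $h_w\equiv y$ on $B(x_{w,u},R)$. For a set $S$ of leaves, put $\cH_S=\{h_w:w\in S\}$.

We claim that if $S$ is a nonempty set of leaves below a node $u$ of height $k$ and $L_r(\cH_S)\le\ell$, then $|S|\le\Phi(k,\ell)$. The lemma is the case where $S$ contains all leaves. We use induction on $k$, the case $k=0$ being clear.

Split $S$ into $S_0$ and $S_1$ according to the edge taken at $u$. If one part is empty, induction gives $|S|\le\Phi(k-1,\ell)$. Otherwise, let $\mu_y$ be the distribution of $x_{w,u}-z_u$ for a uniform $w\in S_y$. Take $c_0,c_1$ from Definition~\ref{def:N} and set
\[
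S_y'=\{w\in S_y: B(z_u+c_y,r)\subseteq B(x_{w,u},R)\}.
\]
By \eqref{eq:balls}, $|S_y'|\ge|S_y|/N>0$, and the two balls $B(z_u+c_y,r)$ intersect. If both classes $\cH_{S'_y}$ shattered adversarial trees of depth $\ell$, we could join the trees under these two balls and obtain $L_r(\cH_S)\ge\ell+1$. Hence $\ell\ge1$, and $L_r(\cH_{S_y'})\le\ell-1$ for some $y$. By induction,
\[
|S|\le N|S'_y|+|S_{1-y}|\le N\Phi(k-1,\ell-1)+\Phi(k-1,\ell)=\Phi(k,\ell).\qedhere
\]
\end{proof}

For the lower bound, we turn two measures that are hard to cover into a class. Each mistake in the revealed game will then disclose about $\log N$ bits of the target.

\begin{lemma}\label{lem:random}
Let $1<A<N_\gamma(r,R)$. There is a constant $C$ such that, for every integer $D\ge2$, some finite class satisfies
\[
M_{R,\gamma}(\cH)\ge D\qquad\text{and}\qquad 1\le L_r(\cH)\le \frac{D}{\log A}+C\log D.
\]
\end{lemma}
\begin{proof}
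Choose $\mu_0,\mu_1$ for which the property in Definition~\ref{def:N} fails with $A$ in place of $N$, and let $q$ bound the sizes of their supports. Call $(c,y)$ \emph{heavy} if $\mu_y(B(c,R-r))\ge1/A$. If $(c_0,0)$ and $(c_1,1)$ are heavy, then $B(c_0,r)$ and $B(c_1,r)$ are disjoint. Let $g$ be the indicator of the union of $B(c,r)$ over all heavy $(c,1)$. Then
\begin{equation}\label{eq:g}
g\equiv y\text{ on }B(c,r)\quad\text{for every heavy }(c,y).
\end{equation}

\emph{The class.} For each binary string $u$ of length less than $D$ choose a point $z_u$, with all mutual distances greater than $6R$. We call $B(z_u,2R)$ \emph{site} $u$. For every $w\in\{0,1\}^D$ and every prefix $uy$ of $w$, where $y$ is a single bit, independently draw $\xi_{w,u}\sim\mu_y$ and set $h_w=y$ on $B(z_u+\xi_{w,u},R)$. Outside these $D$ closed balls, let $h_w$ indicate whether the first coordinate is rational. Put $\cH=\{h_w:w\in\{0,1\}^D\}$.

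The points $z_u$ form a tree shattered by the functions $h_w^{R,\gamma}$. So $M_{R,\gamma}(\cH)\ge D$, and $L_r(\cH)\ge1$ by Lemma~\ref{lem:mono}. Outside its $D$ balls, $h_w$ is not constant on any nonempty open set. Therefore, a ball of radius $r$ on which $h_w$ is constant lies in their union, and hence in one of them. In a realizable play, every $Z_t$ thus lies in a site, and all rounds at the same site have the same label.

\emph{Fixing the randomness.} Let $m=\lceil D/\log A\rceil$ and $s=m(D+1+q)+2$. A \emph{record} is a list of $m$ triples $(u,y,F)$ with distinct strings $u$, where $F\subseteq\supp\mu_y$ and $\mu_y(F)<1/A$. There are at most $2^{m(D+1+q)}$ records. A string $w$ \emph{matches} a record if, for each of its triples, $uy$ is a prefix of $w$ and $\xi_{w,u}\in F$. For a fixed record, different strings match independently, each with probability at most $A^{-m}\le2^{-D}$. The probability that at least $s$ strings match is at most
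\[
\binom{2^D}{s}2^{-Ds}\le\frac1{s!}\le2^{1-s}.
\]
By the union bound, we can fix the points $\xi_{w,u}$ so that every record is matched by fewer than $s$ strings.

\emph{The learner.} In the revealed game at radius $r$, predict $g(Z_t-z_u)$ on the first visit to site $u$. On later visits, repeat the label seen there. A mistake can occur only on a first visit, and by \eqref{eq:g} it implies that $(X_t-z_u,Y_t)$ is not heavy. In that case, write down the triple
\[
\big(u,\;Y_t,\;\supp\mu_{Y_t}\cap B(X_t-z_u,R-r)\big).
\]
After $m$ mistakes these triples form a record. By \eqref{eq:balls}, every $w$ for which $h_w$ realizes the play matches this record. From then on, predict the majority value of $h_w(Z_t)$ over the strings that still realize the play. Each further mistake removes at least half of them. Hence $L_r(\cH)\le m+\log s$, and $s=O(D^2)$ for fixed $A$ and $q$.
\end{proof}

The two lemmas give the main result of this section.

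\begin{theorem}\label{thm:price}
For every norm, all $0<r\le R$ and all $\gamma\in[0,1)$, the number $N=N_\gamma(r,R)$ satisfies
\[
\log N\le\Pi_\gamma(r,R)\le\log N+\log\log(2N)+4.
\]
In particular, the price is finite if and only if $N$ is finite.
\end{theorem}
\begin{proof}
The lower bound is trivial if $N=1$. Otherwise, let $D\to\infty$ and then $A\to N$ in Lemma~\ref{lem:random}.

For the upper bound, assume $N<\infty$, let $1\le L=L_r(\cH)<\infty$, and take any integer $D$ with $2L\le D\le M_{R,\gamma}(\cH)$. If there is none, the ratio is less than $2$. Lemma~\ref{lem:count} gives $2^D\le(eND/L)^L$, so $\beta=D/L$ satisfies $2^\beta/\beta\le eN$. Put $n=\log N$ and $\beta_0=n+\log(n+1)+4$. Since $\beta_0\le5(n+1)$, we have $2^{\beta_0}/\beta_0\ge16N/5>eN$. The function $2^\beta/\beta$ is increasing for $\beta\ge2$, so $\beta<\beta_0$.
\end{proof}

\section{Norms whose unit ball is a polytope}
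Throughout this section $r<R$ and $\lambda=r/R$. Call a finite set $C\subseteq K$ an \emph{inner $\lambda$-cover} if every $x\in K$ satisfies $\|x-\lambda p\|\le1-\lambda$ for some $p\in C$. The balls $B(rp,R-r)$, $p\in C$, then cover $B(0,R)$, and their centers are within $2r$ of each other. Every probability measure on $B(0,R)$ gives one of them mass at least $1/|C|$, so
\begin{equation}\label{eq:inner}
N(r,R)\le|C|.
\end{equation}
A polytope has an inner cover, obtained by rounding convex combinations of its vertices.

\begin{lemma}\label{lem:round}
If $K$ is a polytope with $v$ vertices, it has an inner $\lambda$-cover of size at most $(6/(1-\lambda))^v$.
\end{lemma}
\begin{proof}
Let $a_1,\dots,a_v$ be the vertices and let $k=\lceil\lambda v/(1-\lambda)\rceil$. Let $C$ consist of the points $\frac1k\sum_j n_ja_j$, where the $n_j$ are nonnegative integers with sum $k$. Then
\[
|C|\le\binom{k+v}{v}\le\left(\frac{e(k+v)}{v}\right)^v\le\left(\frac{6}{1-\lambda}\right)^v.
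\]
Write $x\in K$ as a convex combination $\sum_j\alpha_ja_j$. Since $\sum_j\lfloor k\alpha_j/\lambda\rfloor\ge k/\lambda-v\ge k$, we can choose integers $0\le n_j\le k\alpha_j/\lambda$ with sum $k$. For the resulting $p\in C$, the vector $x-\lambda p$ is a nonnegative combination of vertices with total weight $1-\lambda$.
\end{proof}

\begin{theorem}\label{thm:polytope}
If $K$ is a polytope with $v$ vertices, then for every class $\cH$ and all $r<R$,
\[
M_R(\cH)\le O\Big(v\log\frac{2R}{R-r}\Big)\cdot L_r(\cH).
\]
Consequently, $E(\cH)$ contains at most one point.
\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm:price} with \eqref{eq:inner} and Lemma~\ref{lem:round}. The case $L_r(\cH)=0$ is covered by Lemma~\ref{lem:mono}. If $r\in E(\cH)$, the bound shows that no $R>r$ belongs to $E(\cH)$.
\end{proof}

Thus each class has a critical radius $r^*=\inf\{r:L_r(\cH)<\infty\}\in[0,\infty]$. Above $r^*$ it is learnable without clean inputs, and below $r^*$ it is not learnable even with them.

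To obtain sharp prices, we need lower bounds on $N$. If some admissible measure gives mass at most $1/n$ to every ball of radius $R-r$, then $N\ge n$. One consequence holds for every norm.

\begin{lemma}\label{lem:volume}
$N_\gamma(r,R)\ge\big((1-\gamma)/(1-\lambda)\big)^d$.
\end{lemma}
\begin{proof}
Scale so that $R=1$, and take the uniform measure on $\eta\mathbb Z^d\cap B(0,1-\gamma)$. Attach the cube $x+[0,\eta)^d$ to each lattice point $x$, and let $\delta$ be its diameter. The cubes of the support cover $B(0,1-\gamma-\delta)$. The cubes of the lattice points in $B(c,1-\lambda)$ lie in $B(c,1-\lambda+\delta)$. Comparing volumes, $B(c,1-\lambda)$ has mass at most $((1-\lambda+\delta)/(1-\gamma-\delta))^d$. Now let $\eta\to0$.
\end{proof}

\begin{theorem}\label{thm:lp}
For the $\ell_\infty$ norm, with $q=\lceil R/(R-r)\rceil$,
\[
d\log q\le\Pi(r,R)\le d\log q+\log(1+d\log q)+4.
\]
For the $\ell_1$ norm, with absolute implied constants,
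\[
\Pi(r,R)=\Theta\Big(\log(2d)+d\log\frac R{R-r}\Big).
\]
\end{theorem}
\begin{proof}
Scale so that $R=1$. By Theorem~\ref{thm:price}, it suffices to estimate $N=N(r,R)$.

For $\ell_\infty$, cover $[-1,1]$ by $q$ subintervals of length $2(1-\lambda)$. Their centers lie in $[-\lambda,\lambda]$, so their products give an inner cover of size $q^d$. Conversely, the evenly spaced grid of $q^d$ points in $[-1,1]^d$ has spacing $2/(q-1)>2(1-\lambda)$. A ball of radius $1-\lambda$ contains at most one grid point. Hence $N=q^d$.

For $\ell_1$, the $2d$ vertices have mutual distance $2$, so $N\ge2d$. Together with Lemma~\ref{lem:volume}, this proves the lower bound. For $\lambda\ge1/2$, the upper bound follows from Lemma~\ref{lem:round} with $v=2d$.

Suppose $\lambda<1/2$. Split the coordinates into $b=\min\{d,\lfloor1/(2\lambda)\rfloor\}$ nonempty blocks of size at most $\lceil d/b\rceil\le4\lambda d+1$. For each block, take the inner $\frac12$-cover of its $\ell_1$ ball from Lemma~\ref{lem:round}. The union $C$ of these covers has size at most $d\cdot144^{4\lambda d+1}$. We show that it is an inner $\lambda$-cover of $K$.

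If $\|x\|_1=1$, the restriction of $x$ to some block has norm at least $1/b\ge2\lambda$. Normalize this restriction to a unit vector $u$. Then $\|x-2\lambda u\|_1=1-2\lambda$. Choose $p\in C$ with $\|u-p/2\|_1\le1/2$. We get
\[
\|x-\lambda p\|_1\le(1-2\lambda)+2\lambda\|u-p/2\|_1\le1-\lambda.
\]
The same $p$ serves $tx$ for every $t\in[0,1]$, because $\|tx-\lambda p\|_1\le t(1-\lambda)+(1-t)\lambda\le1-\lambda$. Thus $\log N=O(\log(2d)+\lambda d)$, as required.
\end{proof}

\section{Norms whose unit ball is not a polytope}
Here we show that Theorem~\ref{thm:polytope} fails as strongly as possible for every other norm. We first work in the plane. Each hypothesis will be a crescent together with the boundary of the ball that was cut out of it: for balls $P$ and $Q$, let $h_{P,Q}$ be the indicator of $(Q\setminus P)\cup\partial P$.

We choose balls $P_1,P_2,\dots$ that overlap a fixed ball $Q$ less and less. The points in the overlaps give thresholds. On the other hand, a small ball inside $P_i$ that reaches $Q$ determines $i$.

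\begin{lemma}\label{lem:gadget}
Suppose $d=2$ and $K$ is not a polygon. For every $\lambda\in(0,1)$ and every $n$, there are balls $Q,P_1,\dots,P_n$ of radius $1$ such that:
\begin{enumerate}[label=(\alph*)]
\item a ball of radius $\lambda$ that meets $Q$ is contained in at most one $P_i$;
\item for $h_i=h_{P_i,Q}$, the partial functions $h_1^{1/2},\dots,h_n^{1/2}$ are thresholds.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $K$ is the convex hull of its extreme points, it has infinitely many of them. They form a closed set, because in the plane every other boundary point lies in an open segment of the boundary. Hence there are distinct extreme points $a_i$ converging to an extreme point $a$. Passing to a subsequence, we may assume that $0<\|a_i-a\|<1$, that all $a_i$ lie strictly on one side of the line $\R a$, and that their angles with $a$ are strictly decreasing. Then
\begin{equation}\label{eq:cone}
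\text{for } i<j,\quad a_j=\alpha a+\beta a_i\quad\text{for some }\alpha,\beta>0.
\end{equation}
Put $Q=B(-a,1)$, $P_i=B(a_i,1)$ and $h_i=h_{P_i,Q}$. We prove three claims.

\emph{Claim 1. For each $i$ and all sufficiently large $j$, no ball of radius $\lambda$ that meets $Q$ lies in $P_i\cap P_j$.}
Otherwise, take the centers of such balls for infinitely many $j$, and let $c$ be a limit point of this bounded sequence. By \eqref{eq:balls},
\[
\|a_i-c\|\le1-\lambda,\qquad\|a-c\|\le1-\lambda,\qquad\|a+c\|\le1+\lambda.
\]
The identity
\[
a=\frac{1-\lambda}2\cdot\frac{a-c}{1-\lambda}+\frac{1+\lambda}2\cdot\frac{a+c}{1+\lambda}
\]
writes $a$ as a proper convex combination of two points of $K$. Both must equal $a$, so $c=\lambda a$. But then $a_i\in\lambda a+(1-\lambda)K$. Since $a_i$ is extreme, this forces $a_i=a$, a contradiction.

\emph{Claim 2. For each $j$, some point $z_j$ is interior to all of $Q,P_1,\dots,P_j$.}
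The convex function $t\mapsto\|(1-t)a+ta_j\|$ equals $1$ at both ends of $[0,1]$. It is not identically $1$ on this interval, since otherwise \eqref{eq:cone} would put the extreme point $a_{j+1}$ strictly inside the segment from $a$ to $a_j$. So it is less than $1$ on $(0,1)$. For $0<\epsilon<1$, the point $z=\epsilon(a_j-a)$ therefore lies in $\inter Q$.

For $i\le j$, write $a_j=\alpha a+\beta a_i$ as in \eqref{eq:cone}, with $(\alpha,\beta)=(0,1)$ if $i=j$. The triangle inequality gives $|1-\alpha|\le\beta$. If $\epsilon$ is so small that $\epsilon\beta\le1$ for all these $i$, then
\[
\|a_i-z\|=\|(1-\epsilon\beta)a_i+\epsilon(1-\alpha)a\|\le1-\epsilon\beta+\epsilon|1-\alpha|\le1.
\]
Thus $z\in P_1\cap\dots\cap P_j$. The point $a$ is interior to every $P_i$, so moving $z$ slightly toward $a$ gives $z_j$.

\emph{Claim 3. We have $h_i^{1/2}(z_j)=0$ for $i\le j$, and $h_i^{1/2}(z_j)=1$ for all sufficiently large $i$.}
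For $i\le j$, the ball $B((z_j+a_i)/2,1/2)$ contains $z_j$ and lies in $\inter P_i$, where $h_i=0$. The ball $B((z_j-a)/2,1/2)$ also contains $z_j$. It lies in $B(-a,\rho)\subseteq Q$, where $\rho=(1+\|z_j+a\|)/2<1$. Since $\|a_i+a\|\to2$, the ball $B(-a,\rho)$ is disjoint from $P_i$ for large $i$, and then $h_i=1$ on it.

Finally, choose $n$ increasing indices, each large enough for Claims 1 and 3 relative to all the earlier ones. After renumbering, the corresponding balls and points satisfy (a) and (b).
\end{proof}

\begin{theorem}\label{thm:nonpolytope}
If $K$ is not a polytope, there is a countable class $\cH$ such that, for every $r>0$,
\[
L_r(\cH)\le1+\max\{1,1/r\}\qquad\text{and}\qquad M_r(\cH)=\infty.
\]
\end{theorem}
\begin{proof}
First let $d=2$. For each $n\ge1$, apply Lemma~\ref{lem:gadget} with $2^n$ balls $P_i$ and $\lambda=1/(2n^2)$, and scale the configuration by $2n$. Translate the configurations so that they are pairwise disjoint. Let $Q_n$ be the ball $Q$ of the $n$th configuration, let $\cH_n$ be its set of $2^n$ hypotheses, and put $\cH=\bigcup_n\cH_n$. By (b), $M_n(\cH)\ge n$ for all $n$. Lemma~\ref{lem:mono} then gives $M_r(\cH)=\infty$ for every $r$.

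In the revealed game at radius $r$, predict $0$ until the first mistake. The positive point of that round determines the $n$ for which the target belongs to $\cH_n$. If $n<1/r$, majority voting over the consistent members of $\cH_n$ makes at most $n$ more mistakes.

If $n\ge1/r$, predict with the indicator of $Q_n$ until the next mistake. Let $h_{P,Q_n}$ be any hypothesis that realizes the play through round $t$. If $Y_t=1$, then $B(X_t,r)\subseteq Q_n\cup\partial P$. As $Q_n$ is closed and $\partial P$ has empty interior, $B(X_t,r)\subseteq Q_n$, and the prediction is correct. So a mistake has $Y_t=0$ and $Z_t\in Q_n$, which implies $Z_t\in\inter P$. The ball $B(X_t,r)$ is connected and avoids $\partial P$, so it lies in $P$. By \eqref{eq:shrink}, it contains a ball of radius $1/n$ that contains $Z_t$ and is determined by $X_t$ and $Z_t$. By (a), this ball determines $P$. The learner now knows the target and has made two mistakes.

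Now let $d>2$. By Klee's theorem (Theorem~\ref{thm:klee}), there is a linear surjection $\pi:\R^d\to\R^2$ such that $\pi K$ is not a polygon. Let $\cH'$ be the planar class for the norm with unit ball $\pi K$, and put $\cH=\{h\circ\pi:h\in\cH'\}$. The image of $B(x,r)$ is exactly the planar ball of radius $r$ about $\pi x$. So shattered adversarial trees project to shattered adversarial trees, and $L_r(\cH)\le L_r(\cH')$. Conversely, a planar ball of radius $r$ that contains $\pi z$ has center $\pi(z+k)$ for some $k\in rK$. It is therefore the image of a ball of radius $r$ that contains $z$. Hence $(h\circ\pi)^r=h^r\circ\pi$, and $M_r(\cH)=M_r(\cH')=\infty$.
\end{proof}

Theorems~\ref{thm:polytope} and \ref{thm:nonpolytope} answer our first question.

\begin{corollary}\label{cor:main}
For a norm on $\R^d$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item the unit ball is a polytope;
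\item every class has at most one essential radius;
\item no class has $E(\cH)=(0,\infty)$;
\item $\Pi(r,R)<\infty$ for all $0<r<R$;
\item $\Pi(r,R)<\infty$ for some $0<r<R$.
\end{enumerate}
\end{corollary}
\begin{proof}
If (i) holds, Theorem~\ref{thm:polytope} gives the other four statements. If (i) fails, the class of Theorem~\ref{thm:nonpolytope} violates all four.
\end{proof}

\begin{remark}
For the Euclidean norm, each hypothesis in Theorem~\ref{thm:nonpolytope} is a fixed Boolean combination of three quadratic inequalities in two variables. The class therefore has finite VC dimension.
\end{remark}

\section{Euclidean attacks with tolerance}\label{sec:euclid}
The infinite price for the Euclidean norm comes from attacks that use almost the entire budget. We now determine how the price grows as the unused fraction $\gamma$ tends to zero.

Inner covers give the wrong answer here. A ball of radius $1/2$ inside the unit ball meets the sphere of radius $1-\gamma$ in a cap of radius $O(\sqrt\gamma)$. For small $\gamma$, covering that sphere therefore yields a bound of order $d\log(1/\gamma)$ on the price. The pair covering number is much smaller, because the two balls in Definition~\ref{def:N} may meet away from the origin.

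\begin{theorem}\label{thm:euclid}
For the Euclidean norm, $d\ge2$ and $0<\gamma\le1/4$,
\[
\Pi_\gamma(r,2r)=\Theta\big(d+\log\log(1/\gamma)\big),
\]
with absolute implied constants.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:price}, it suffices to prove the same estimate for $\log N$, where $N=N_\gamma(1/2,1)$.

\emph{Upper bound.} We look for two clusters that are either very small or far apart relative to their size, in the spirit of well-separated pairs \cite{CK95}. Given $\mu_0,\mu_1$, let $\nu_0=\mu_0$ and let $\nu_1$ be the reflection of $\mu_1$ in the origin. Let $W_0$ be the union of the supports of $\nu_0$ and $\nu_1$. Call nonempty sets $A_0,A_1\subseteq W_0$ \emph{compatible} if
\[
(\diam A_y)^2\le\frac\gamma8+\frac{\dist(A_0,A_1)^2}{32}\qquad\text{for }y=0,1.
\]
For such a pair, choose $p_y\in A_y$ of largest norm. Put $\sigma=\gamma+\|p_0-p_1\|^2/4$ and $t=1/2+\sigma/4$. The parallelogram law gives $\|(p_0+p_1)/2\|^2\le1-\sigma$, so $\sigma\le1$. The centers $c_0=tp_0$ and $c_1=-tp_1$ satisfy
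\[
\|c_0-c_1\|\le(1+\sigma/2)\sqrt{1-\sigma}\le1.
\]
For $x\in A_y$ we have $\|x\|\le\|p_y\|\le1$ and $\|x-p_y\|^2\le\sigma/8$. Hence
\[
\|x-tp_y\|^2=(1-t)\|x\|^2-t(1-t)\|p_y\|^2+t\|x-p_y\|^2\le(1-t)^2+\frac\sigma8\le\frac14.
\]
It follows that $\mu_y(B(c_y,1/2))\ge\nu_y(A_y)$. So it remains to find a compatible pair of large mass.

Let $G=121^d$ and $D_k=2^{1-k}$. Let $m$ be the least integer with $D_m^2\le\gamma/8$, and put $\epsilon=1/((m+1)G)$. Suppose no compatible pair has $\nu_y(A_y)\ge\epsilon$ for both $y$. We construct, for $0\le k\le m$, a set $W_k\subseteq W_0$ with
\[
\diam W_k\le D_k\qquad\text{and}\qquad\nu_0(W_k),\ \nu_1(W_k)\ge1-kG\epsilon.
\]
The set $W_0$ qualifies. Given $W_k$ with $k<m$, partition it into at most $G$ cells of diameter at most $\Delta=D_k/30$. This is possible because, by the usual volume bound, a ball of radius $D_k$ is covered by $121^d$ balls of radius $D_k/60$. Call a cell \emph{$y$-heavy} if its $\nu_y$-mass is at least $\epsilon$. Both kinds of heavy cells exist, since $1-kG\epsilon\ge G\epsilon$.

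A $0$-heavy cell and a $1$-heavy cell are at distance less than $6\Delta$, or they would be compatible. Any two heavy cells of the same kind are thus within $6\Delta$ of a common cell of the other kind. Hence the union $W_{k+1}$ of all heavy cells has diameter at most $15\Delta=D_{k+1}$. Discarding the other cells costs at most $G\epsilon$ in each measure, which completes the construction.

Now $W_m$ is compatible with itself, and both of its masses are at least $1/(m+1)\ge\epsilon$. This is a contradiction. Therefore $N\le(m+1)121^d$, where $m=O(\log(1/\gamma))$.

\emph{Lower bound.} Lemma~\ref{lem:volume} gives $N\ge(3/2)^d$. It remains to show that $N=\Omega(\log(1/\gamma))$ for sufficiently small $\gamma$. Fix a unit vector $a$. For each integer $i\ge0$ with $\theta_i:=16^{-i}\ge6\sqrt\gamma$, choose a unit vector $a_i$ with $\|a_i-a\|=\theta_i$. There are $\Omega(\log(1/\gamma))$ such indices. Let $\mu_0$ be uniform on the points $(1-\gamma)a_i$, and let $\mu_1$ be the point mass at $-(1-\gamma)a$.

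Suppose $\|c_0-c_1\|\le1$ and $\mu_1(B(c_1,1/2))>0$. Then $v=2c_0$ satisfies $\|v+2a\|\le3+2\gamma$. If $(1-\gamma)a_i\in B(c_0,1/2)$, then also $\|v-2a_i\|\le1+2\gamma$. Expanding the squares,
\[
6\|v-a_i\|^2-2\|v-a\|^2=3\|v-2a_i\|^2+\|v+2a\|^2-12\le28\gamma.
\]
With $\tau=\|v-a\|$, we obtain
\[
|\theta_i-\tau|\le\|v-a_i\|\le\sqrt{\tau^2/3+5\gamma}\le\tfrac35\tau+\tfrac12\theta_i.
\]
Thus $4\tau/15\le\theta_i\le16\tau/5$. The endpoints differ by a factor of $12$, so at most one index satisfies this. The ball $B(c_0,1/2)$ therefore contains at most one atom of $\mu_0$, which proves the bound.
\end{proof}

\section{Essential radii in the agnostic setting}\label{sec:agnostic}
We now drop realizability and allow randomized learners. For a sequence of $T$ rounds fixed in advance, the regret is the expected number of mistakes minus
\[
\min_{h\in\cH}\big|\{t\le T: h\not\equiv Y_t\text{ on }B(X_t,r)\}\big|.
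\]
The standard construction of experts from subsequences \cite{BPS09,HMRST23}, used for the revealed game in \cite{Ash26}, applies to both games. It shows that Corollary~\ref{cor:main} also describes agnostic learning.

\begin{theorem}
$E(\cH)$ is exactly the set of radii at which regret $o(T)$ is achievable in the revealed game but not in the hidden game.
\end{theorem}
\begin{proof}
Consider either game, and let $k$ be its optimal realizable mistake bound. If $k=\infty$, play a uniformly random branch of a shattered tree of depth $T$. The sequence is realizable, and every learner makes $T/2$ mistakes in expectation. So some branch forces regret at least $T/2$.

If $k<\infty$, fix an optimal learner and extend it arbitrarily to histories that are not realizable. For each $J\subseteq\{1,\dots,T\}$ with $|J|\le k$, form an expert that runs this learner using only the past rounds in $J$ as its history. Given $h\in\cH$, build $J$ in order of time, including round $t$ when $h\equiv Y_t$ on $B(X_t,r)$ and the expert errs. These rounds form a realizable play on which the learner always errs, so $|J|\le k$. This expert makes at most $k$ more mistakes than the robust loss of $h$. There are at most $(T+1)^k$ experts, and Theorem~\ref{thm:experts} gives regret at most $k+\sqrt{kT\ln(T+1)/2}$.
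\end{proof}

\section{Conclusion}
We have shown that the need for clean inputs depends on the geometry of the attack. For $\ell_1$, $\ell_\infty$ and all other norms whose unit ball is a polytope, clean inputs can affect the learnability of a class only at its critical radius. For every other norm they can affect it at all radii. In both cases, the pair covering number determines the worst-case price of hiding them.

Several questions remain open.
\begin{itemize}
\item The bounds in Theorem~\ref{thm:price} differ by about $\log\log N$. Can the price be determined up to an additive constant?
\item Our lower bounds place many configurations far apart. What is the price when all inputs lie in a domain of diameter $O(R)$?
\item Is the doubly logarithmic dependence in Theorem~\ref{thm:euclid} a general phenomenon? In particular, is $\Pi_\gamma(r,2r)=O(d\log\log(1/\gamma))$ for every norm and every $0<\gamma\le1/4$?
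\end{itemize}

\begin{thebibliography}{HMRST23}
\bibitem[AHHM21]{AHHM21} Noga Alon, Steve Hanneke, Ron Holzman, and Shay Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.
\bibitem[APU23]{APU23} Hassan Ashtiani, Vinayak Pathak, and Ruth Urner. Adversarially robust learning with tolerance. In \emph{ALT}, 2023.
\bibitem[Ash26]{Ash26} Sajad Ashkezari. Robust online learning. arXiv:2602.06775, 2026.
\bibitem[BPS09]{BPS09} Shai Ben-David, D\'avid P\'al, and Shai Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.
\bibitem[CK95]{CK95} Paul Callahan and S.~Rao Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. \emph{Journal of the ACM}, 42(1):67--90, 1995.
\bibitem[CL06]{CL06} Nicol\`o Cesa-Bianchi and G\'abor Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
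\bibitem[HMRST23]{HMRST23} Steve Hanneke, Shay Moran, Vinod Raman, Unique Subedi, and Ambuj Tewari. Multiclass online learning and uniform convergence. In \emph{COLT}, 2023.
\bibitem[Kle59]{Kle59} Victor Klee. Some characterizations of convex polyhedra. \emph{Acta Mathematica}, 102:79--107, 1959.
\bibitem[Lit88]{Lit88} Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2(4):285--318, 1988.
\bibitem[MHS21]{MHS21} Omar Montasser, Steve Hanneke, and Nathan Srebro. Adversarially robust learning with unknown perturbation sets. In \emph{COLT}, 2021.
\bibitem[MHS22]{MHS22} Omar Montasser, Steve Hanneke, and Nathan Srebro. Adversarially robust learning: A generic minimax optimal learner and characterization. In \emph{NeurIPS}, 2022.
\bibitem[MSZ25]{MSZ25} Omar Montasser, Abhishek Shetty, and Nikita Zhivotovskiy. Beyond worst-case online classification: VC-based regret bounds for relaxed benchmarks. arXiv:2504.10598, 2025.
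\bibitem[SBM23]{SBM23} Han Shao, Avrim Blum, and Omar Montasser. Strategic classification under unknown personalized manipulation. In \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix
\section{Results used from the literature}
Consider a complete binary tree with a point at each internal node. A class of partial $\{0,1\}$-valued functions shatters it if, for every root-to-leaf path, some function is defined at all points of the path and agrees with the edges taken. The Littlestone dimension of the class is the supremum of the depths of the trees it shatters.

\begin{theorem}[\cite{Lit88,AHHM21}]\label{thm:partial}
For a nonempty class of partial binary functions, the optimal deterministic mistake bound on finite labeled sequences that agree with a member of the class equals its Littlestone dimension.
\end{theorem}

\begin{theorem}[\cite{Kle59}]\label{thm:klee}
A compact convex subset of $\R^d$, $d\ge2$, is a polytope if and only if all its orthogonal projections onto two-dimensional subspaces are polytopes.
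\end{theorem}

\begin{theorem}[\cite{CL06}, Theorem 2.2]\label{thm:experts}
Given $n$ experts and $T$ rounds of binary prediction, there is a randomized learner whose expected number of mistakes exceeds that of the best expert by at most $\sqrt{T\ln(n)/2}$.
\end{theorem}

\end{document}
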